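# The Price of Exact Unbiasedness in Fixed-Length Similarity Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez, Viola and Wang (2023) estimate smooth functions of the Jaccard index from small samples, with a bias that vanishes asymptotically. We study what it costs to remove such a bias completely. Consider the Tversky index with weights $\alpha,\beta>0$, on sets of at most $n$ elements from an arbitrarily large universe. We ask for an exactly unbiased estimator of constant variance, computed from fixed-length sketches with shared randomness. The optimal number of bits is $O(1)$ if $\sqrt\alpha,\sqrt\beta,1$ are the sides of a nondegenerate triangle, $\log_2 n+O(1)$ if the triangle is degenerate, and $\Theta(n)$ otherwise. Biased estimators need $O(1)$ bits in all three cases. We also determine, up to constant factors, the dependence on the variance and the transition between the cases. In the third case, every unbiased estimator based on Affirmative Sampling has exponential worst-case variance. A similar trichotomy holds for rational functions of the Jaccard, Sørensen-Dice or cosine similarity with no pole in $[0,1]$.

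## 1 Introduction

Applications that compare many pairs of large sets usually replace each set by a short summary. Unbiased estimates are particularly convenient, since averaging independent copies then removes all of the error. The summaries come in two families: 1) *samples*, which keep some elements of the set, as in Broder's work on the Jaccard index $J$ [3]; 2) general *sketches*, which may store any bits computed from the set [4, 13].

Martínez, Viola and Wang [16] study which similarity measures can be estimated without bias from samples. For a measure $f(\sigma)$, where $f$ is smooth and $\sigma$ is a measure that they can already estimate, they obtain an *asymptotically* unbiased estimator. We ask whether a better estimator, or a better summary, can make it exactly unbiased.

Our main examples are the Tversky indices [22]
$$T_{\alpha,\beta}(A,B)=\frac{|A\cap B|}{|A\cap B|+\alpha|A\setminus B|+\beta|B\setminus A|},\qquad \alpha,\beta>0 .$$
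The symmetric ones, $T_{\alpha,\alpha}=J/(\alpha+(1-\alpha)J)$, are smooth increasing functions of $J$. They all fall under the argument of [16], and they all rank pairs of sets in the same order. Yet their costs, shown in Table 1, are very different. The deciding quantity is
$$c=\frac{\alpha+\beta-1}{2\sqrt{\alpha\beta}} .$$
By the law of cosines, $|c|<1$ exactly when $\sqrt\alpha,\sqrt\beta,1$ form a nondegenerate triangle.

**Table 1.** Optimal sketch length for unbiased estimation with constant variance

| Measure | $(\alpha,\beta)$ | $c$ | Bits |
|---|---|---|---|
| Jaccard, $J$ | $(1,1)$ | $1/2$ | $\Theta(1)$ |
| Sørensen-Dice, $\mathrm{SD}=2J/(1+J)$ | $(1/2,1/2)$ | $0$ | $\Theta(1)$ |
| $3J/(1+2J)$ | $(1/3,1/3)$ | $-1/2$ | $\Theta(1)$ |
| $4J/(1+3J)$ | $(1/4,1/4)$ | $-1$ | $\log_2 n+O(1)$ |
| $5J/(1+4J)$ | $(1/5,1/5)$ | $-3/2$ | $\Theta(n)$ |
| $T_{1,4}$ | $(1,4)$ | $1$ | $\log_2 n+O(1)$ |
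| $T_{1,9}$ | $(1,9)$ | $3/2$ | $\Theta(n)$ |

We obtain three results, for sketches of fixed length with free shared randomness and unrestricted computation. 1) We find the optimal length for every Tversky index, up to constant factors, for standard errors between $n^{-1/2}$ and $1$. For $|c|\le1$ and fixed variance, we find it up to an *additive* constant. 2) For $|c|>1$ and sufficiently large sets, the least bias achievable with $k$ bits and variance at most $1$ is $2^{-\Theta(k)}$. For the same indices, no estimator based on Affirmative Sampling, the scheme used in [16], is unbiased with subexponential variance. 3) We classify the rational functions of $J$, $\mathrm{SD}$ or the cosine that have no pole in $[0,1]$.

The closest lower bounds that we know concern approximating Hamming distances and intersection sizes [9, 18]. They apply equally to biased estimators, so they cannot grow with $n$ for a Tversky index at constant additive error. Other work asks whether a similarity is a collision probability, exactly or approximately [2, 4–6], or is metric or Euclidean [8, 11]. Those obstructions do not apply to general estimators. For instance, $1-T_{\alpha,\beta}$ is a metric only for $\alpha=\beta\ge1$ [11], a much smaller region than $|c|<1$. To our knowledge, the results below are the first to show that unbiasedness alone can raise the sketch length of a set similarity from constant to linear.

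Several of our tools are borrowed. The use of factorization norms in communication is due to Linial and Shraibman [14], and trace norms of functions of $|A\cap B|$ appear in Razborov's work [19]. Expanding a kernel in powers of an inner product goes back to Schoenberg [21], and Kar and Karnick use it for unbiased estimation [10]. Lemma 1 combines multilevel Monte Carlo [7] with the single-term estimator of Rhee and Glynn [20].

**Structure of the Paper.** Section 2 defines the model and develops general upper and lower bounds. Section 3 states the main theorems, and Sect. 4 proves them. Section 5 discusses the limits of the results.

## 2 Sketching

Let $A,B$ range over the nonempty subsets, of size at most $n$, of a finite universe $\mathcal U$. We write $m=|A|$, $m'=|B|$ and $i=|A\cap B|$. A *$k$-bit estimator* is a real random variable
$$X(A,B)=d_\omega(s_\omega(A),t_\omega(B)),\qquad s_\omega(A),\,t_\omega(B)\in\{0,1\}^k,$$
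where $\omega$ is a shared random seed and the three maps are arbitrary. A set that may appear in either position stores both sketches. For $0<\varepsilon\le1$, let $\mathrm{cost}_\sigma(n,\varepsilon)$ be the least $k$ such that, for every finite $\mathcal U$, some $k$-bit estimator satisfies
$$\mathbb E\{X(A,B)\}=\sigma(A,B),\qquad \mathbb V\{X(A,B)\}\le\varepsilon^2\qquad\text{for all }A,B.$$
We put $\|X\|_2=\max_{A,B}\mathbb E\{X(A,B)^2\}^{1/2}$.

We view functions of $(A,B)$ as matrices. *Products, quotients and functions of matrices are always entrywise.* The factorization norm $\gamma(M)$, usually written $\gamma_2$, is the minimum of $\max_A\|u_A\|\max_B\|v_B\|$ over all representations $M(A,B)=\langle u_A,v_B\rangle$. It is a norm, with $\gamma(1)=1$, $\max|M|\le\gamma(M)$ and $\gamma(MM')\le\gamma(M)\gamma(M')$.

For positive numbers $x_A,y_B$ and integers $j\ge0$,
$$\gamma\!\left(\frac{2\sqrt{x_Ay_B}}{x_A+y_B}\right)\le1,\qquad \gamma(\cos_j)\le1,\quad\text{where }\ \cos_j=\frac{\binom ij}{\sqrt{\binom mj\binom{m'}j}}\tag{1}$$
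and $\cos_j=0$ if $j>\min(m,m')$. For the first bound, use the unit vectors $\sqrt{2x}\,e^{-xt}$ of $L^2(0,\infty)$. For the second, use the normalized indicator of the family of $j$-subsets of each set.

Suppose that $M$ depends only on $(m,m',i)$, and let $\Delta$ be the forward difference in $i$. Newton's formula gives
$$M=\sum_j a_j\cos_j,\qquad a_j=a_j(m,m')=\sqrt{\tbinom mj\tbinom{m'}j}\;\Delta^jM(0).\tag{2}$$
Since $|a_j|\le\binom nj2^j\max|M|$, summing over the $n^2$ pairs of sizes yields
$$\gamma(M)\le n^23^n\max|M|.\tag{3}$$

We use two known rounding results for real matrices.

* **Hyperplane rounding** [4]. If $\gamma(M)\le1$, there are random signs $s(A),t(B)$ that differ with probability $\arccos(M(A,B))/\pi$.
* **Krivine rounding** [1, 12]. If $\gamma(M)\le1$, there are random signs with $\mathbb E\{s(A)t(B)\}=\frac2\pi\ln(1+\sqrt2)\,M(A,B)$. Hence every real $M$ has an unbiased one-bit estimator bounded in absolute value by $2\gamma(M)$.

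Averaging Krivine estimators costs $O(\gamma(M)^2/\varepsilon^2)$ bits. The next two lemmas reduce the dependence on $\gamma(M)$ to a logarithm for the matrices that concern us.

**Lemma 1.** *Let $M=\sum_{s=0}^Sp_sM_s$, with real matrices $p_s,M_s$. Suppose that one sketch provides unbiased estimators $Z_s$ of all the $p_s$, where $Z_s$ reads only its first $Ls$ bits. Suppose that, for some $\rho\in(0,1)$,*
$$\|Z_s\|_2\,\gamma(M_s)\le C_0\rho^s\quad(s<S),\qquad \|Z_S\|_2\,\gamma(M_S)\le\varepsilon/8 .$$
*Then $M$ has an unbiased estimator with variance at most $\varepsilon^2$ and $LS+O(\varepsilon^{-2})$ bits. The implied constant depends only on $C_0,\rho,L$.*

*Proof.* Let $X_s$ be $Z_s$ times an independent Krivine estimator of $M_s$. It is unbiased for $p_sM_s$. Also $\|X_s\|_2\le2C_0\rho^s$ for $s<S$, and $\|X_S\|_2\le\varepsilon/4$. Choose $\ell=O(\log(2/\varepsilon))$ with $2C_0\rho^\ell/(1-\rho)\le\varepsilon/4$.

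For each $s<\min(\ell,S)$, average $\lceil C_1\varepsilon^{-2}\rho^s\rceil$ fresh copies of $X_s$. For a large constant $C_1$, the sum of these averages has standard deviation at most $\varepsilon/2$. It uses $O(\varepsilon^{-2}+\ell^2)=O(\varepsilon^{-2})$ bits.

For the terms $\ell\le s<S$, let the seed choose one index $s\ge\ell$ with probability $r_s=(1-\rho)\rho^{s-\ell}$. Output $X_s/r_s$, or $0$ if $s\ge S$. The second moment is at most $4C_0^2\rho^{2\ell}/(1-\rho)^2\le\varepsilon^2/16$.

Finally add $X_S$. The last two contributions share one sketch of $LS$ bits and need two Krivine bits. The three standard deviations sum to at most $\varepsilon$. ∎

**Lemma 2.** *Let $P,Q$ be real matrices with $\gamma(P),\gamma(Q)\le C_0$ and $Q\ge1/C_0$. Then $P/Q$ has an unbiased estimator with variance at most $\varepsilon^2$ and $O(\varepsilon^{-2}+\log(2+\gamma(P/Q)))$ bits. For every $S$, it also has an estimator with variance at most $\varepsilon^2$, bias $O(2^{-\Omega(S)})$ and $O(\varepsilon^{-2}+S)$ bits. The constants depend only on $C_0$.*

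*Proof.* Divide $P$ and $Q$ by $C_0$, and put $w=1-Q\in[0,1-C_0^{-2}]$. Then
$$P/Q=\sum_{s<S}w^sP+w^S\,P/Q.$$
For a large constant $L$, the average $W$ of $L$ Krivine estimators of $w$ has $\|W\|_2\le\rho$ for a constant $\rho<1$. Let $Z_s=W_1\cdots W_s$ be a product of independent copies. Lemma 1 applies once $\rho^S\gamma(P/Q)\le\varepsilon/8$. For the second statement, omit the last term. ∎

For lower bounds, fix $m,m'$ and restrict all matrices to the $m$-subsets and $m'$-subsets of $\mathcal U$. Let $\|M\|_*$ be the sum of the singular values of $M$, divided by the square root of its number of entries. This is the trace norm of $M$ as a kernel for the uniform distributions. We use three standard facts:

* $\|M\|_*$ is at most $\sqrt{\operatorname{rank}M}$ times the root mean square of the entries;
* $\|MM'\|_*\le\gamma(M)\|M'\|_*$;
* $\|M\|_*\ge\sum_a|\mathbb E_{A,B}\{\psi_a(A)\overline{\psi'_a(B)}M(A,B)\}|$ for orthonormal families $(\psi_a)$, $(\psi'_a)$.

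**Lemma 3.** *Suppose that $X$ has at most $R$ distinct rows for each seed, and that $|\mathbb E\{X\}-M|\le b$ in every entry. Then*
$$\|M\|_*\le\sqrt R\,\|X\|_2+b\,2^{|\mathcal U|/2}.$$

*Proof.* We have $\|M\|_*\le\mathbb E\{\|X\|_*\}+\|M-\mathbb E\{X\}\|_*$. Apply the first fact to both terms, with ranks at most $R$ and $2^{|\mathcal U|}$, and use Jensen's inequality. ∎

A $k$-bit estimator has $R\le2^k$, even if the decoder is given all of $B$.

**Lemma 4.** *Let $q\ge3$, $|\mathcal U|=q^2n$ and $M=f(|A\cap B|)$, where $f$ may be complex. Then*
$$\|M\|_*\ge(1-2/q)^{2n}\sum_{j\le\min(m,m')}\sqrt{\tbinom mj\tbinom{m'}j}\;\bigl|\mathbb E\{\Delta^jf(H_j)\}\bigr|,$$
*for integer random variables $0\le H_j\le\min(m,m')-j$ with $\mathbb E\{H_j\}\le n/q$. In particular, for fixed $n$, $\liminf_{q\to\infty}\|M\|_*\ge\sum_j|a_j|$.*

*Proof.* Write $U=q^2n$ and split $\mathcal U$ into $qn$ groups, each a copy of $\mathbb Z_q$. Select $j$ groups and a nontrivial character $\chi_l$ on each. If $A$ has exactly one element $x_l$ in every selected group, let $\psi(A)=\prod_l\chi_l(x_l)$. Otherwise let $\psi(A)=0$.

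Different selections, including those with different $j$, give orthogonal functions. Indeed, they transform by different characters when $\mathbb Z_q^{qn}$ shifts the groups. On $m$-subsets,
$$\mathbb E\{|\psi|^2\}=q^jr_j(m),\qquad r_j(m)=\binom{U-jq}{m-j}\Big/\binom Um\ \ge\ \frac{j!}{U^j}\binom mj(1-2/q)^n .$$

Condition on $\psi(A)\psi(B)\ne0$. The elements in the selected groups are independent and uniform. They are independent of the intersection size $H_j$ outside those groups, whose mean is $(m-j)(m'-j)/(U-jq)\le n/q$. For independent uniform $x,y\in\mathbb Z_q$ and any function $G$,
$$\mathbb E\{\chi_l(x)\overline{\chi_l(y)}\,G(\mathbf 1_{x=y})\}=(G(1)-G(0))/q.$$
Applying this in each selected group gives
$$\mathbb E\{\psi(A)\overline{\psi(B)}M(A,B)\}=q^jr_j(m)r_j(m')\,\mathbb E\{\Delta^jf(H_j)\}.$$
After normalization, each selection contributes $\sqrt{r_j(m)r_j(m')}\,|\mathbb E\{\Delta^jf(H_j)\}|$ to the trace norm. There are $\binom{qn}j(q-1)^j\ge U^j(1-2/q)^n/j!$ selections, which proves the inequality. The limit follows from $\Pr\{H_j>0\}\le n/q$. ∎

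## 3 Estimating Similarity Without Bias

Put $h=2\sqrt{\alpha\beta}$ and
$$\kappa=\frac{h\,i}{\alpha m+\beta m'},\qquad z=c\kappa,\qquad F=\frac1{1-z}.$$
Then $T=T_{\alpha,\beta}$ satisfies
$$T=\kappa F/h,\qquad F=1+hc\,T.\tag{4}$$
By (1), $\gamma(\kappa)\le1$. Since $0\le i\le\min(m,m')$, every entry of $1-z$ lies between $1$ and $1/(\alpha+\beta)$.

Lemma 2 therefore gives mean squared error $\varepsilon^2$ with $O(\varepsilon^{-2})$ bits, for all weights. Removing the last bit of bias has an additional cost, which our first theorem determines.

**Theorem 1.** *Let $(\alpha,\beta)$ range over a compact set $K\subset(0,\infty)^2$. Let $n\ge n_0(K)$ and $n^{-1/2}\le\varepsilon\le1$. The following hold with constants depending only on $K$.*

*(a) If $|c|\le1$, put $\Lambda=\min\{\sqrt n,\,1/(1-|c|)\}$, with $1/0=\infty$. Then*
$$\max\{2\log_2\Lambda-O(1),\ \Omega(\varepsilon^{-2})\}\ \le\ \mathrm{cost}_T(n,\varepsilon)\ \le\ 2\log_2\Lambda+O(\varepsilon^{-2}).$$

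*(b) If $|c|>1$, then*
$$\mathrm{cost}_T(n,\varepsilon)=\Theta\bigl(\varepsilon^{-2}+\log n+(|c|-1)^2n\bigr).$$

Fixing the weights and $\varepsilon$ gives Table 1. Since the bounds are uniform, they also describe the transition when $|c|$ approaches $1$ as $n$ grows.

The samples in [16] have random size, so Theorem 1 does not apply to them directly. However, the lower bound tolerates an exponentially small bias, and this lets us discard the rare large samples. A *sampling rule* is any way of choosing $\mathsf S_A\subseteq A$ from $A$ and the seed. The seed includes the hash function, if there is one.

**Theorem 2.** *Fix $\alpha,\beta>0$ with $|c|>1$. There are constants $C,\delta>0$ with the following properties.*

*(a) If $k\ge C$ and $n,|\mathcal U|\ge Ck$, the least worst-case bias of a $k$-bit estimator of $T$ with variance at most $1$ lies between $2^{-Ck}$ and $2^{-k/C}$.*

*(b) Let $n\ge C$ and $|\mathcal U|\ge Cn$. Suppose that a function of the seed, a sample $\mathsf S_A$ and the whole set $B$ is unbiased for $T$, with variance at most $e^{\delta n}$, on all pairs. Then $\Pr\{|\mathsf S_A|>\delta n\}\ge e^{-Cn}$ for some $A$.*

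Consider Affirmative Sampling [15] with a fixed parameter $k_0$, reading each set in a fixed order. Its sample grows exactly when a new element has one of the $k_0$ largest hash values seen so far. Thus $|\mathsf S_A|$ is a sum of independent indicators with mean $\mu=O(\log n)$, and Chernoff's bound gives
$$\Pr\{|\mathsf S_A|>\delta n\}\le(e\mu/(\delta n))^{\delta n}=e^{-\omega(n)}.$$
For large $n$, *every* unbiased estimator of $5J/(1+4J)$ from these samples therefore has variance above $e^{\delta n}$ on some pair. So "asymptotically" cannot be removed from the smooth-function argument of [16] while keeping the variance bounded.

The number $1/c$ is the pole of $T$ as a function of $\kappa$. Poles, including complex ones, decide the cost for other measures too.

**Theorem 3.** *Let $\sigma$ be the Sørensen-Dice or cosine similarity. Fix a nonconstant real rational function $g$ with no pole in $[0,1]$. Let $r$ be the least modulus of a complex pole of $g$, with $r=\infty$ for a polynomial. For large $n$ and $n^{-1/2}\le\varepsilon\le1$,*
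$$\mathrm{cost}_{g(\sigma)}(n,\varepsilon)=\begin{cases}\Theta(\varepsilon^{-2})&\text{if }r>1,\\ \Theta(\varepsilon^{-2}+\log n)&\text{if }r=1,\\ \Theta(n)&\text{if }r<1.\end{cases}$$

Since $J=\mathrm{SD}/(2-\mathrm{SD})$, the same classification holds for rational functions of $J$. The unit disc is then replaced by the disc with diameter $[-1/3,1]$.

## 4 Proofs

Below, $C$ denotes a sufficiently large constant that may change between occurrences. It depends only on $K$, or on the fixed measure in Sects. 4.4 and 4.5.

### 4.1 The Coefficients of the Tversky Index

Let $D_l=\alpha(m-l)+\beta(m'-l)+l$, which is positive for $0\le l\le\min(m,m')$. We have $F(i)=D_0/D_i$ and $D_{l+1}=D_l-hc$. Induction on $j$ gives the differences of $F$, and hence its coefficients in (2):
$$\Delta^jF(i)=\frac{j!\,(hc)^jD_0}{D_iD_{i+1}\cdots D_{i+j}},\qquad a_j=c^j\prod_{l=1}^j\frac{h\sqrt{(m-l+1)(m'-l+1)}}{D_l}.\tag{5}$$

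**Lemma 5.** *We have $\gamma(F)\le C\sum_{j\ge0}|c|^je^{-j^2/(Cn)}$. For large $n$ and the sizes*
$$m=\lfloor\beta n/(\alpha+\beta)\rfloor,\qquad m'=\lfloor\alpha n/(\alpha+\beta)\rfloor,\tag{6}$$
*we also have $|a_j|\ge|c|^je^{-Cj^2/n}$ for all $j\le n/C$.*

*Proof.* Consider the term $a_j\cos_j$ with $j\ge1$. It vanishes unless $m,m'\ge j$. Split $D_l=x_l+y_l$, where $x_l=\alpha(m-l)+l/2$ and $y_l=\beta(m'-l)+l/2$. The $l$th factor of the product in (5) is
$$\frac{2\sqrt{x_ly_l}}{x_l+y_l}\cdot\sqrt{\frac{\alpha(m-l+1)}{x_l}}\cdot\sqrt{\frac{\beta(m'-l+1)}{y_l}} .$$
The first factor has $\gamma\le1$ by (1). The second depends only on $A$, and
$$\prod_{l=1}^j\frac{\alpha(m-l+1)}{x_l}=\frac m{m-j+\frac j{2\alpha}}\prod_{l=1}^{j-1}\frac{m-l}{m-l+\frac l{2\alpha}}\le C\prod_{l=1}^{j-1}\Bigl(1+\frac l{2\alpha n}\Bigr)^{-1}\le Ce^{-j^2/(Cn)}.$$
The third depends only on $B$ and obeys the same estimate. Hence $\gamma(a_j\cos_j)\le C|c|^je^{-j^2/(Cn)}$, and we sum over $j$.

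For the sizes (6), $m,m'=\Theta(n)$ and $\alpha m-\beta m'=O(1)$. Thus $h\sqrt{mm'}/D_0=1-O(n^{-2})$. For $l\le n/C$, the $l$th factor in (5) is therefore at least $e^{-Cl/n}$. Multiplying these bounds proves the second statement. ∎

Let $N=\sum_j|a_j|$ at the sizes (6). If $|c|\le1$, the lemma gives
$$N\ge\Lambda/C,\qquad\gamma(F)\le C\Lambda,\tag{7}$$
where the first bound uses the terms $j\le\sqrt n$. If $|c|>1$, put $\lambda=\ln|c|=\Theta(|c|-1)$. Then
$$N\ge\sqrt n/C,\qquad\max_j|a_j|\ge e^{\lambda^2n/C}/C,\qquad\gamma(F)\le C\sqrt n\,e^{C\lambda^2n}.\tag{8}$$
The second bound uses $j=\lfloor\lambda n/C'\rfloor$ for a large constant $C'$. The third follows by completing the square.

### 4.2 Theorem 1: The Lower Bounds and Part (b)

By (4), an unbiased $k$-bit estimator of $T$ with variance at most $1$ gives one of $F$ with $\|X\|_2\le C$. Lemmas 3 and 4 imply $N\le C2^{k/2}$, that is,
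$$k\ge2\log_2N-O(1).\tag{9}$$

The term $\varepsilon^{-2}$ comes from a standard reduction. Deciding whether $x,y\in\{0,1\}^t$ have Hamming distance at least $t/2+\sqrt t$ or at most $t/2-\sqrt t$ requires $\Omega(t)$ bits of one-way communication, with shared randomness and error $1/3$ [9].

Take $A=\{(l,x_l):l\le t\}$ and $B=\{(l,y_l):l\le t\}$. Then $T$ is a function of $i/t$ with derivative at least $1/C$. For $t=\lfloor\varepsilon^{-2}/C'\rfloor\le n$, the values of $T$ in the two cases are more than $4\varepsilon$ apart. Chebyshev's inequality distinguishes them, so $k=\Omega(\varepsilon^{-2})$. When $t$ is bounded, this follows from $k\ge1$.

Together with (7)–(9), this proves all the lower bounds. The upper bound in (b) follows from Lemma 2 with $P=\kappa/h$ and $Q=1-z$, using $\gamma(T)\le\gamma(F)/h$ and (8).

### 4.3 Theorem 1: The Sharp Upper Bound

Let $|c|\le1$. By (7), we can take $\Gamma=C\Lambda\ge\max(1,\gamma(F))$. To match (9), each bit must halve the second moment of the last term in Lemma 1. We achieve this with hyperplane bits that agree with probability at most about $1/2$.

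We have $\gamma(z)\le1$, and $z\le z_*$ for a constant $z_*\in(0,1)$. For $s\ge1$, put
$$\theta_s=\arccos(z^{2s-1}),\qquad e_s=\theta_s/\pi,\qquad w_s=1-e_s.$$
The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Thus $y_s=\frac2\pi\arcsin(z^{2s-1})$ has $\gamma(y_s)\le1$. Since $w_s=(1+y_s)/2$ and $e_s=(1-y_s)/2$, both have $\gamma\le1$. The exponent is odd, so also $w_s\le(1+z_*^{2s-1})/2$.

Stage $s$ of the sketch consists of $63$ independent hyperplane bits for $z^{2s-1}$. Let $Z_s$ indicate that the sketches of $A$ and $B$ agree throughout the first $s$ stages. Then
$$p_s:=\mathbb E\{Z_s\}=\prod_{l\le s}w_l^{63}\le C2^{-63s},\qquad\|Z_s\|_2\le C2^{-63s/2}.\tag{10}$$

We claim that multiplication by $e_s$ reduces the norm of $F$:
$$\gamma(Fe_s^2)\le Cs,\qquad\gamma(Fe_s)\le Cs\,\Gamma^{2/3}.\tag{11}$$
For the first bound, $1-z^{2s-1}=2\sin^2(\theta_s/2)$ gives
$$F\theta_s^2=2\,(1+z+\dots+z^{2s-2})\left(\frac{\theta_s/2}{\sin(\theta_s/2)}\right)^2.$$
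The power series of $v/\sin v$ has radius $\pi$, and $\gamma(\theta_s/2)\le\pi/2$. The last factor therefore has bounded norm.

For the second bound, write
$$Fe_s=Fe_sw_s^t+Fe_s^2\sum_{j<t}w_s^j.$$
As a polynomial in $y_s$, the matrix $e_sw_s^t=2^{-t-1}(1-y_s)(1+y_s)^t$ has coefficients whose absolute values sum to $2^{-t}\binom t{\lfloor t/2\rfloor}\le t^{-1/2}$. Hence $\gamma(Fe_s)\le\Gamma t^{-1/2}+Cst$. Taking $t=\lceil\Gamma^{2/3}\rceil$ proves (11).

Now let $G(w)=\sum_{j=0}^{62}(j+1)w^j$, so that
$$1=(1-w)^2G(w)+w^{63}\bigl(1+63(1-w)\bigr).$$
Put $R_s=\prod_{l\le s}(1+63e_l)$, with $R_0=p_0=1$. Then $\gamma(R_s)\le64^s$ and
$$p_sR_s-p_{s+1}R_{s+1}=p_sR_se_{s+1}^2G(w_{s+1}).$$
Telescoping gives $T=\sum_{s=0}^Sp_sM_s$, where
$$M_s=TR_se_{s+1}^2G(w_{s+1})\quad(s<S),\qquad M_S=TR_S.$$
For $s<S$, (4), (10) and (11) yield
$$\|Z_s\|_2\,\gamma(M_s)\le C(s+1)64^s2^{-63s/2}\le C2^{-s}.$$
For the last term, $R_S=1+63\sum_{s=1}^Se_sR_{s-1}$ and (11) give $\gamma(M_S)\le C\Gamma+CS\,64^S\Gamma^{2/3}$. With $u=\Gamma2^{-63S/2}$, we obtain
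$$\|Z_S\|_2\,\gamma(M_S)\le Cu+CS2^{-9S/2}u^{2/3}\le C(u+u^{2/3}).$$
This is at most $\varepsilon/8$ for an $S$ with $63S=2\log_2\Gamma+O(\log(2/\varepsilon))$. Lemma 1 with $L=63$ gives $2\log_2\Lambda+O(\varepsilon^{-2})$ bits. ∎

### 4.4 Proof of Theorem 2

We first show that a universe of linear size suffices for the lower bound. Use the sizes (6), for which $D_l\ge n/C$ whenever $0\le l\le\min(m,m')$. By (5), the sign of $\Delta^jF(H)$ does not depend on $H$, and
$$\frac{|\Delta^jF(H)|}{|\Delta^jF(0)|}=\prod_{l=0}^j\frac{D_l}{D_{l+H}}\ge(1+CH/n)^{-(j+1)}\ge e^{-CH}.$$
Lemma 4 and Jensen's inequality give
$$\|F\|_*\ge(1-2/q)^{2n}e^{-Cn/q}\max_j|a_j|.$$
By (8) and (4), we can fix $q$ and $\eta>0$ such that, for all large $n$,
$$\|T\|_*\ge e^{2\eta n}\qquad\text{when }|\mathcal U|=q^2n.\tag{12}$$
An estimator on a larger universe restricts to this one.

(a) We may assume that the bias $b$ is at most $1$, so $\|X\|_2^2\le5$. Apply (12) with $n$ replaced by $n_1=C_1k$, for a large integer constant $C_1$. Lemma 3 gives
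$$e^{2\eta n_1}\le\sqrt{5\cdot2^k}+b\,2^{q^2n_1/2}.$$
Therefore $b\ge2^{-q^2n_1/2}$. The upper bound is the second statement of Lemma 2.

(b) Let $V=1+e^{\delta n}$ and $\tau=\max_A\Pr\{|\mathsf S_A|>\delta n\}$. Replace the estimate by $0$ whenever $|\mathsf S_A|>\delta n$. The new estimator has second moment at most $V$. By Cauchy–Schwarz, its bias is at most $\sqrt{V\tau}$.

For each seed, a row is determined by its sample, so there are at most $R=1+(eq^2/\delta)^{\delta n}$ distinct rows. Choose $\delta$ so small that $\sqrt{RV}\le e^{\eta n}$ for large $n$. Lemma 3 and (12) then force $\sqrt{V\tau}\,2^{q^2n/2}\ge1$. Thus $\tau\ge e^{-Cn}$. ∎

### 4.5 Proof of Theorem 3

Write $g=P/Q$ with coprime real polynomials and $Q>0$ on $[0,1]$. Since $\gamma(\sigma)\le1$, Lemma 2 reduces the upper bounds to estimating $\gamma(g(\sigma))$. If $r>1$, the Taylor coefficients of $g$ are absolutely summable, so this norm is $O(1)$. For any $r$, it is $2^{O(n)}$ by (3).

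If $r=1$, then $g(\sigma)$ is a polynomial in $\sigma$ times a fixed number of factors $(1-\sigma/\zeta)^{-1}$, with $|\zeta|\ge1$ and $\zeta\ne1$. The matrix $u=(1+\sigma/\zeta)/2$ has $\gamma(u)\le1$, and $\max|u|\le\rho$ for a constant $\rho<1$. We have
$$\frac1{1-\sigma/\zeta}=\frac12\sum_{j<t}u^j+\frac{u^t}{1-\sigma/\zeta}.$$
For $t=\lceil Cn\rceil$, (3) bounds the norm of the last term by $O(1)$. Each factor thus has norm $O(n)$, and $\gamma(g(\sigma))\le n^{O(1)}$.

For the lower bound $\Omega(\varepsilon^{-2})$, choose integers $0\le a<b$ such that $g'$ has no zero in $[a/b,(a+1)/b]$. In the reduction of Sect. 4.2, add $at$ common elements to the two sets and $(b-a-1)t$ private elements to each. Then $\sigma$ stays in this interval, and the same argument applies.

Finally, let $\zeta$ be a pole with $|\zeta|=r\le1$. Take $m=m'=n$, so that $\sigma=i/n$. Multiplying $g(x)$ by the polynomial $Q(x)/(1-x/\zeta)$ gives $P(\zeta)/(1-x/\zeta)$ plus a polynomial, and $P(\zeta)\ne0$. By Lemma 3, an unbiased $k$-bit estimator with variance at most $1$ therefore implies
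$$\|(1-\sigma/\zeta)^{-1}\|_*\le C(1+\|g(\sigma)\|_*)\le C2^{k/2}.$$
The coefficients (2) of $(1-\sigma/\zeta)^{-1}$ satisfy
$$|a_j|=\prod_{l=1}^j\frac{n-l+1}{|\zeta n-l|}\ge\left(\frac{1-j/n}{r+j/n}\right)^j.$$
If $r=1$, the terms $j\le\sqrt n$ sum to $\Omega(\sqrt n)$. If $r<1$, the term $j=\lfloor(1-r)n/4\rfloor$ is $e^{\Omega(n)}$. Lemma 4 gives $k=\Omega(\log n)$ and $k=\Omega(n)$, respectively. ∎

## 5 Final Remarks

Smoothness on $[0,1]$ is enough for asymptotic unbiasedness. For the measures studied here, the cost of exact unbiasedness is decided by poles at values that no pair of sets attains.

Some restriction on the tail of the sketch length is necessary for our lower bounds. In the infinite series $\sum_sw^sP$ of Lemma 2, one can select a single term with probability $(1-\rho)\rho^s$ and reweight it. This estimates every Tversky index without bias, with bounded variance and constant *expected* length, in the spirit of [17, 20]. The length then has an exponential tail. Theorem 2(b) shows that, when $|c|>1$, sample sizes cannot have a superexponentially small tail at linear size.

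We have not determined the leading constant in the linear case of Theorem 1, or in the logarithmic case of Theorem 3. Our theorems also exclude unbounded measures, such as the first Kulczynski coefficient. Finally, our constructions optimize length alone, and it remains to attain the same lengths with fast algorithms and short seeds.
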